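\documentclass[letterpaper, 10 pt, conference]{ieeeconf}

\usepackage{amsfonts}
\usepackage{amsmath,amssymb}
\newtheorem{problem}{Problem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}

\title{\LARGE \bf
Maximum Hands-off Control without Normality:\\ A Finite-Dimensional Proof
}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle
\thispagestyle{empty}
\pagestyle{empty}

\begin{abstract}
A maximum hands-off control steers a plant to the origin
while being active for the shortest total time.
Consider a single-input linear time-invariant plant,
a fixed horizon, and the constraint $|u|\leq1$.
Ikeda and Nagahara showed that, whenever the transfer is feasible,
such controls exist, take only the values $0$ and $\pm1$ almost everywhere,
coincide with the $L^p$-optimal controls for $0<p<1$, and are $L^1$-optimal.
Their proof uses the minimum principle and existence theorems of Neustadt and Grimmell.
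We give a short self-contained proof that uses none of these,
and needs neither Lyapunov's convexity theorem nor weak compactness.
We add the constants and one further polynomial to the space of switching functions,
and work in the resulting finite-dimensional space.
We also show that the value function is convex and continuous on the reachable set,
whether or not the plant is controllable.
\end{abstract}

\section{INTRODUCTION}
\label{sec:intro}
An actuator that is switched off uses no fuel and needs no commands.
For this reason Nagahara, Quevedo, and Ne\v{s}i\'c~\cite{NagQueNes}
proposed {\em maximum hands-off control},
which minimizes the measure of the set of times where the input is nonzero.
This cost, the $L^0$ norm, is neither convex nor continuous,
so even the existence of a minimizer requires an argument.
Under a normality assumption, the problem reduces to the convex problem
of minimizing the $L^1$ norm~\cite{NagQueNes}.

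Ikeda and Nagahara~\cite{IkeNag} removed that assumption
for single-input linear time-invariant systems with $|u|\leq1$.
Their main result \cite[Theorems 1--3]{IkeNag} says that,
if the problem is feasible, then $L^0$-optimal controls exist,
are {\em bang-off-bang} (they take only the values $0$ and $\pm1$),
and coincide with the $L^p$-optimal controls for $0<p<1$.
They are also $L^1$-optimal, with the same optimal value,
and the converse inclusion holds in the normal case.
The proof obtains an $L^p$-optimal control from Neustadt's theorem~\cite{Neu},
its form from Pontryagin's minimum principle,
and a bang-off-bang $L^1$-optimal control from Grimmell's theorem~\cite{Grim}.
For related results, see~\cite{ChaNagQueRao}, which uses a nonsmooth maximum principle,
and~\cite{IkeKas}, which treats general linear systems.

The shortest alternative that we know has two steps.
One obtains an $L^1$-optimal control by weak compactness.
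One then rounds its positive and negative parts to indicator functions
by Lyapunov's convexity theorem,
as Ikeda does for nonconvex costs in \cite[proof of Theorem 1]{Ike}.
This moves the difficulty into Lyapunov's theorem,
whose standard short proof~\cite{Lin}
rests on the Banach--Alaoglu and Krein--Milman theorems.

In this article, both steps take place in one space of dimension at most $n+2$,
where $n$ is the number of states.
We round a control by setting to zero the derivative of an explicit function on this space.
The rounded controls are indexed by pairs of points of its unit sphere,
so existence follows from the Bolzano--Weierstrass theorem.
Apart from finite-dimensional compactness, we use only dominated convergence
and the fact that a nonzero analytic function has isolated zeros.
Singular, abnormal, and uncontrollable problems need no separate treatment.
The optimal control that we obtain has finitely many switchings, as in~\cite{Grim}.

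The ingredients have precedents.
The pointwise comparison of the costs comes from~\cite{IkeNag,NagQueNes}.
Rounding the two parts of a control while preserving their integrals is done in~\cite{Ike}.
Bang-bang principles with finitely many switchings are classical~\cite{Hal},
as is the representation of moments by indicators of positivity sets~\cite{KreNud}.
Our derivative computation is an asymmetric form of the optimality condition
for best $L^1$ approximation~\cite{KriRiv},
and is close to the duality method for piecewise constant controls in~\cite{BicZua}.
An auxiliary function is used to exclude singular solutions in~\cite{BreMazNgu,MazNgu};
in~\cite{MazNgu} it is supplied by Baire category and combined with weak compactness.
Our contribution is the short proof obtained by letting
a single finite-dimensional space provide both the rounding and the existence.

Section~\ref{sec:math} fixes the notation.
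Section~\ref{sec:L0} states the problem and proves the main result.
Section~\ref{sec:value} treats the value function,
Section~\ref{sec:example} carries out the construction for a singular problem,
and Section~\ref{sec:conclusion} concludes.

\section{MATHEMATICAL PRELIMINARIES}
\label{sec:math}
Fix $T>0$. Signals are real measurable functions on $[0,T]$,
and all integrals are taken over $[0,T]$.
We identify signals that agree almost everywhere (a.e.),
and $\|\cdot\|_\infty$ is the essential supremum norm.
For a signal $u$, we write
\[
 u^{+}\triangleq\max\{u,0\},\quad u^{-}\triangleq\max\{-u,0\},
\]
and we denote by $\chi_u$ the indicator function of $\{t:u(t)>0\}$.
Multiplying $u$ by a positive number does not change $\chi_u$.

For $0<p\leq1$, let $\phi_p(a)\triangleq|a|^p$.
Let $\phi_0(a)\triangleq1$ for $a\neq0$, and $\phi_0(0)\triangleq0$.
The costs under study are
\[
 J_p(u)\triangleq\int\phi_p(u(t))\,dt,\quad 0\leq p\leq1.
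\]
Thus $J_0(u)=\|u\|_0$ is the $L^0$ norm, and $J_p(u)=\|u\|_p^p$ for $p>0$.
We write $\mathcal{B}$ for the set of bang-off-bang signals,
that is, those with values in $\{0,\pm1\}$ a.e.

\section{MAXIMUM HANDS-OFF CONTROL PROBLEM}
\label{sec:L0}
Let $A\in\mathbb{R}^{n\times n}$ and $B\in\mathbb{R}^{n\times1}$ be arbitrary.
The plant is
\begin{equation}
 \dot{x}(t)=Ax(t)+Bu(t),\quad 0\leq t\leq T.
 \label{eq:S}
\end{equation}
Put $g(t)\triangleq e^{-At}B$, with components $g_1,\dots,g_n$.
A control is {\em feasible} for $\xi\in\mathbb{R}^n$
if it is bounded by $1$ in magnitude and takes $x(0)=\xi$ to $x(T)=0$.
By variation of constants, these controls form the set
\[
 \mathcal{U}(\xi)\triangleq
 \biggl\{u:\ \|u\|_\infty\leq1,\ \int gu\,dt=-\xi\biggr\}.
\]
The {\em reachable set} is $\mathcal{R}\triangleq\{\int gu\,dt:\|u\|_\infty\leq1\}$.
It is convex and symmetric, and $\mathcal{U}(\xi)\neq\emptyset$ exactly when $\xi\in\mathcal{R}$.

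\begin{problem}[$L^p$-optimal control, $0\leq p\leq1$]
Given $\xi\in\mathcal{R}$, minimize $J_p$ over $\mathcal{U}(\xi)$.
\end{problem}

We denote the set of minimizers by $\mathcal{U}_p^{\ast}(\xi)$.
The members of $\mathcal{U}_0^{\ast}(\xi)$ are the maximum hands-off controls.

\subsection{Bang-Off-Bang Controls}
\label{subsec:bob}
Define the following spaces of functions on $[0,T]$:
\[
 W\triangleq\mathrm{span}\{1,g_1,\dots,g_n\},\quad
 X\triangleq W\oplus\mathbb{R}w.
\]
Here $w$ is any polynomial outside $W$; one exists because $W$ is finite-dimensional.
The sphere
\[
 S\triangleq\{\psi\in X:\|\psi\|_\infty=1\}
\]
is compact.
Each member of $X$ extends to an entire function,
so {\em every nonzero $\psi\in X$ has finitely many zeros in $[0,T]$}.

\begin{lemma}
\label{lem:round}
For every signal $f$ with $0\leq f\leq1$, there is $\psi\in S$ such that
\begin{equation}
 \int\chi_\psi\,\varphi\,dt=\int f\varphi\,dt
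 \quad\text{for all }\varphi\in W.
 \label{eq:moments}
\end{equation}
\end{lemma}
\begin{proof}
For $\psi\in X$, put
\[
 F(\psi)\triangleq\int(\psi^{+}-f\psi)\,dt=\int|\chi_\psi-f|\,|\psi|\,dt.
\]
The first expression shows that $F$ is continuous and positively homogeneous.
Let $c\geq0$ be its minimum on $S$.
If $c=0$, the second expression gives $f=\chi_\psi$ a.e.\ for a minimizer $\psi$,
and we are done.

Suppose $c>0$.
Since $F(\psi)\geq c\|\psi\|_\infty$ on $X$,
the function $F$ attains a minimum on the affine space $w+W$, say at $\psi$.
We have $\psi\neq0$ because $w\notin W$.
For $\varphi\in W$, the quotient $((\psi+s\varphi)^{+}-\psi^{+})/s$
is bounded in magnitude by $|\varphi|$,
and tends to $\chi_\psi\varphi$ as $s\to0$ outside the zeros of $\psi$.
By minimality and dominated convergence,
\[
 0=\frac{d}{ds}F(\psi+s\varphi)\Big|_{s=0}=\int(\chi_\psi-f)\varphi\,dt.
\]
Dividing $\psi$ by its norm completes the proof.
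\end{proof}

We now round a whole sequence of controls and pass to the limit.
The main theorem needs only the case $\xi_k=\xi$;
the general case will be used in Section~\ref{sec:value}.

\begin{lemma}
\label{lem:limit}
Let $u_k\in\mathcal{U}(\xi_k)$, with $\xi_k\to\xi$ and $\|u_k\|_1\to\alpha$.
Then there is $v\in\mathcal{U}(\xi)\cap\mathcal{B}$
with finitely many switchings and $\|v\|_1\leq\alpha$.
\end{lemma}
\begin{proof}
Apply Lemma~\ref{lem:round} to $u_k^{+}$ and $u_k^{-}$ to obtain $\psi_k,\theta_k\in S$,
and put $v_k\triangleq\chi_{\psi_k}-\chi_{\theta_k}$.
Since $W$ contains $g_1,\dots,g_n$ and $1$,
\begin{align*}
 &\int gv_k\,dt=\int g(u_k^{+}-u_k^{-})\,dt=-\xi_k,\\
 &\|v_k\|_1\leq\int(\chi_{\psi_k}+\chi_{\theta_k})\,dt=\|u_k\|_1.
\end{align*}
Along a subsequence, $\psi_k\to\psi$ and $\theta_k\to\theta$ in $S$.
Then $v_k\to v\triangleq\chi_\psi-\chi_\theta$
pointwise outside the finitely many zeros of $\psi$ and $\theta$.
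The signal $v$ has values in $\{0,\pm1\}$ and is constant between these zeros.
Dominated convergence gives $\int gv\,dt=-\xi$ and $\|v\|_1\leq\alpha$.
\end{proof}

\subsection{Relation between $L^0$-, $L^p$-, and $L^1$-Optimal Controls}
\label{subsec:relation}
The main result follows at once.

\begin{theorem}
\label{thm:main}
For the system \eqref{eq:S}, let $\xi\in\mathcal{R}$ and $0\leq p<1$. Then
\begin{gather}
 \mathcal{U}_p^{\ast}(\xi)=\mathcal{U}_1^{\ast}(\xi)\cap\mathcal{B}\neq\emptyset,
 \label{eq:sets}\\
 \min_{u\in\mathcal{U}(\xi)}J_p(u)=\min_{u\in\mathcal{U}(\xi)}\|u\|_1.
 \label{eq:values}
\end{gather}
At least one control in \eqref{eq:sets} has finitely many switchings.
\end{theorem}
\begin{proof}
Let $\alpha\triangleq\inf\{\|u\|_1:u\in\mathcal{U}(\xi)\}$.
Lemma~\ref{lem:limit}, applied to a minimizing sequence,
gives $v\in\mathcal{U}_1^{\ast}(\xi)\cap\mathcal{B}$ with finitely many switchings.

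For $|a|\leq1$ we have $\phi_p(a)\geq|a|$,
with equality exactly when $a\in\{0,\pm1\}$.
Hence every $u\in\mathcal{U}(\xi)$ satisfies
\[
 J_p(u)\geq\|u\|_1\geq\alpha.
\]
The first inequality is an equality exactly when $u\in\mathcal{B}$,
and the second exactly when $u\in\mathcal{U}_1^{\ast}(\xi)$.
Both are equalities for $v$.
So the minimum of $J_p$ is $\alpha$,
and it is attained precisely on $\mathcal{U}_1^{\ast}(\xi)\cap\mathcal{B}$.
\end{proof}

Neither the set \eqref{eq:sets} nor the value \eqref{eq:values} depends on $p$.
Theorem~\ref{thm:main} therefore contains Lemma~1 and Theorems~1--3 of~\cite{IkeNag},
apart from the clause on normal problems, which we prove next.

\begin{definition}[Normality]
The $L^1$-optimal control problem for $\xi$ is {\em normal}
if there are $u^{\ast}\in\mathcal{U}_1^{\ast}(\xi)$
and a solution $q$ of $\dot q=-A^{\mathrm{T}}q$ with the following property.
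For a.e.\ $t$, the switching function $\sigma\triangleq B^{\mathrm{T}}q$
satisfies $|\sigma(t)|\neq1$,
and $u^{\ast}(t)$ minimizes $|a|+\sigma(t)a$ over $|a|\leq1$.
\end{definition}

This is the notion used in~\cite{IkeNag}, with the conditions on the costate written out.

\begin{theorem}
\label{thm:normal}
If the $L^1$-optimal control problem for $\xi\in\mathcal{R}$ is normal, then
$\mathcal{U}_0^{\ast}(\xi)=\mathcal{U}_1^{\ast}(\xi)=\{u^{\ast}\}$.
\end{theorem}
\begin{proof}
Since $\sigma=q(0)^{\mathrm{T}}g$,
the integral $\int\sigma u\,dt$ is the same for all $u\in\mathcal{U}(\xi)$.
For such $u$, therefore,
\[
 \|u\|_1-\|u^{\ast}\|_1
 =\int\bigl[(|u|+\sigma u)-(|u^{\ast}|+\sigma u^{\ast})\bigr]\,dt.
\]
When $|\sigma(t)|\neq1$, the function $|a|+\sigma(t)a$ has only one minimizer in $[-1,1]$.
So the integral is positive unless $u=u^{\ast}$ a.e.,
and $\mathcal{U}_1^{\ast}(\xi)=\{u^{\ast}\}$.
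By Theorem~\ref{thm:main}, $\mathcal{U}_0^{\ast}(\xi)$ is a nonempty subset of this singleton.
\end{proof}

\section{VALUE FUNCTION}
\label{sec:value}
For $\xi\in\mathcal{R}$, let $V(\xi)$ be the common optimal value in \eqref{eq:values}.
Theorems~4 and~5 of~\cite{IkeNag} state that $V$ is convex,
and that it is continuous if $(A,B)$ is controllable.
We recover both statements without that hypothesis.
The convexity argument is the one in~\cite{IkeNag}.

\begin{theorem}
\label{thm:value}
For every system \eqref{eq:S}, the function $V:\mathcal{R}\to[0,T]$ is convex and continuous.
\end{theorem}
\begin{proof}
Let $u$ and $u'$ be $L^1$-optimal for $\xi$ and $\xi'$, and let $0\leq\lambda\leq1$.
Then $\lambda u+(1-\lambda)u'$ is feasible for $\lambda\xi+(1-\lambda)\xi'$,
and its $L^1$ norm is at most $\lambda V(\xi)+(1-\lambda)V(\xi')$.
Thus $V$ is convex.

Let $\xi_k\to\xi$ in $\mathcal{R}$.
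Apply Lemma~\ref{lem:limit} to $L^1$-optimal controls for $\xi_k$,
along a subsequence on which $V(\xi_k)$ tends to its lower limit.
This gives $V(\xi)\leq\liminf V(\xi_k)$.

It remains to prove $\limsup V(\xi_k)\leq V(\xi)$, which is clear if $V(\xi)=T$.
Otherwise, the optimal control $v$ with finitely many switchings from Theorem~\ref{thm:main}
vanishes on an interval $I$ of positive length.
Consider the linear map $Lh\triangleq\int gh\,dt$ on bounded signals that vanish outside $I$.
If $y\in\mathbb{R}^n$ is orthogonal to its range,
then taking $h=y^{\mathrm{T}}g$ on $I$ shows that $y^{\mathrm{T}}g$ vanishes on $I$.
By analyticity it vanishes on $[0,T]$, so $y$ is orthogonal to $\mathcal{R}$.
Hence the range of $L$ contains $\mathcal{R}$.

By fixing preimages of a basis of this range,
we obtain signals $h_k$, vanishing outside $I$,
with $Lh_k=\xi-\xi_k$ and $\|h_k\|_\infty\to0$.
For large $k$ we have $v+h_k\in\mathcal{U}(\xi_k)$, and so
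$V(\xi_k)\leq V(\xi)+T\|h_k\|_\infty$.
\end{proof}

\section{EXAMPLE}
\label{sec:example}
The role of $w$ can be seen in the double integrator of \cite[Section V]{IkeNag}:
\[
 \dot x_1=x_2,\quad \dot x_2=u,\quad T=5,\quad \xi=(1,-1)^{\mathrm{T}}.
\]
Here $g(t)=(-t,1)^{\mathrm{T}}$ and $W=\mathrm{span}\{1,t\}$.
The terminal condition reads
\begin{equation}
 \int u(t)\,dt=\int t\,u(t)\,dt=1.
 \label{eq:ex}
\end{equation}
Every feasible control thus has $\|u\|_1\geq1$, with equality exactly when $u\geq0$.
Let $f$ equal $1/2$ on $[0,2]$ and $0$ elsewhere.
This control is $L^1$-optimal, but $\|f\|_0=2>1=V(\xi)$.
The minimum condition for $f$ forces $\sigma\equiv-1$,
so the usual switching function indicates no switching times.

Now choose $w=-t^2$. The function
\[
 \psi(t)=-\bigl(t-\tfrac12\bigr)\bigl(t-\tfrac32\bigr)
\]
lies in $w+W$, and $\chi_\psi$, the indicator of $(\frac12,\frac32)$, satisfies \eqref{eq:ex}.
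So $\psi$ is a stationary point, and hence a minimizer, of the convex function $F$ on $w+W$.
The control $\chi_\psi$ is the maximum hands-off control exhibited in~\cite{IkeNag}.
The choice $w=t^2$ gives $\psi(t)=(t-\frac78)(t-\frac{39}{8})$ in the same way.
It yields a second maximum hands-off control,
the indicator of $[0,\frac78)\cup(\frac{39}{8},5]$.

\section{CONCLUSION}
\label{sec:conclusion}
We have reproved the theorems of Ikeda and Nagahara on maximum hands-off control
of single-input linear time-invariant systems.
Adjoining the polynomial $w$ keeps the minimizer of $F$ away from the zero function,
where $F$ is not differentiable.
One differentiation then rounds each part of a control,
and compactness of a finite-dimensional sphere gives an optimal control.
The argument relies on the analyticity of $e^{-At}B$, which is automatic in this setting.
It does not cover time-varying systems with merely measurable coefficients,
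to which Lyapunov's theorem still applies.

\end{document}
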